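# Consensus functions for strongly coupled multi-agent networks with analytic Lipschitz dynamics and switching topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The motion on which a nonlinear multi-agent network agrees, called its consensus function, is studied for connected undirected switching topologies and a Riccati-type gain. The nonlinearity has bounded first and second derivatives. Let $\alpha$ be the certified synchronization rate, and let $\nu$ bound the rate at which two uncoupled agents can approach each other. If $2\alpha>\nu$, some trajectory of an uncoupled agent is a consensus function. This can fail for any $\nu>2\alpha$.

The main result determines how that trajectory depends on the topology. It assumes that the nonlinearity is analytic, that $\alpha>\nu$, that the number of agents exceeds the input dimension by at least two, and that the links of a spanning tree can be switched individually. Let $\mathcal V$ be the controllable subspace generated by the nonlinearity. For almost every network state and any prescribed dwell time, switching displaces the initial point of the trajectory from the average only along $\mathcal V$, and the attainable displacements have nonempty interior in $\mathcal V$. It follows that the consensus function is independent of the topology if and only if uncoupled agents forget every initial difference in $\mathcal V$. This is also exactly when the trajectory from the average initial state is a consensus function, which corrects a published formula. An obstruction to smooth topology-independent formulas is also proved for general memoryless pairwise protocols that converge sufficiently fast.

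## 1. Introduction

A leaderless network raises two questions: whether the agents agree, and what they agree on. The second matters whenever the common motion is the purpose of the network, as with the phase of synchronized oscillators or the final position of a group of manipulators. This motion is called the consensus function. It can be specified in advance only if it does not depend on which links happen to fail.

For integrators and linear agents the answer is known. On undirected topologies the agents follow the free trajectory that starts at their average initial state [2–4]. For agents without drift, nonlinear protocols can replace the average by other means [5, 6]. The agreement of linear agents can change under unbalanced switching [7] or dynamic perturbations of the links [8].

For nonlinear agents there are general conditions for synchronization [9] and descriptions of the average as a perturbed dynamical system [10]. Xi, Fan, Liu and Zheng [1] asked for the consensus function itself, for Lipschitz agents under undirected switching. Their Theorem 1 states that the linear answer persists, so that switching has no influence. Its proof replaces a forcing term that tends to zero by zero, and the statement is false in general (Sections 3 and 5). Their guaranteed-cost bound does not depend on that formula. Three problems therefore remain:

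1. When is the consensus function a trajectory of an agent?
2. In which directions can switching move it?
3. For which agents is it independent of the topology, under the usual protocol or under another one?

This paper answers these questions for strongly coupled networks, under the assumptions of Section 2. Theorem 1 and Proposition 1 give a rate threshold for the first problem. Theorem 2, the main result, answers the second for analytic agents: the attainable directions form exactly a Kalman-type subspace $\mathcal V$. Theorem 3 gives a necessary and sufficient condition for topology independence. For instance, if $\mathcal V$ is the whole state space, independence holds only when the agents would reach consensus with no protocol at all. Theorem 4 treats nonlinear protocols.

Several tools come from earlier work. Theorem 1 adapts the classical construction of asymptotic phase [11, 12], and Proposition 1 uses the Perron effect [13]. The proof of Theorem 2 uses accessibility theory [14, 15] and a quotient version of Krener's linearization by commuting vector fields [16]. Lie brackets of edge couplings were used for driftless formations in [17]. The proof of Theorem 4 follows the Kolmogorov–Nagumo–Aczél approach to means [18]. The steps that appear to be new are the reduction of the switched network to the derived Lie algebra of one agent, and the proof that the quotient by this algebra is a linear projection. To my knowledge, no characterization like Theorems 2 and 3 was previously available.

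Section 2 states the problem. Section 3 constructs the consensus function, and Section 4 determines its dependence on the topology. Examples are given in Section 5 and conclusions in Section 6. Section 7 contains two standard facts and a matrix lemma.

*Notations.* $\mathbf 1$ is the vector of $N$ ones, $\otimes$ is the Kronecker product, and $|\cdot|$ is the Euclidean norm. For $P>0$, $|v|_P^2=v^TPv$, summed over the agents for a stacked vector. The Lie bracket is $[X,Y]=DY\,X-DX\,Y=\mathrm{ad}_XY$. The letter $C$ denotes constants that do not depend on time, the initial state or the switching signal.

## 2. Problem description

Consider the network of [1],
$$\dot x_i=F(x_i)+Bu_i,\qquad F(a)=Aa+f(a),\qquad i=1,\dots,N,\tag{1}$$
$$u_i=K\sum_j w_{\sigma(t),ij}(x_j-x_i),\tag{2}$$
with $x_i\in\mathbb R^d$ and $u_i\in\mathbb R^p$. The Laplacian $L_{\sigma(t)}$ belongs to a finite set $\mathcal K$ of Laplacians of connected undirected weighted graphs. Let $\lambda_{\min}$ be their smallest nonzero eigenvalue. A signal $\sigma$ is *admissible* if it keeps each topology for at least $T_d$, where $T_d>0$ is arbitrary but fixed. Write
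$$\bar x=\frac1N\sum_i x_i,\qquad z_i=x_i-\bar x,$$
and let $\Phi_t$ be the flow of the uncoupled agent $\dot a=F(a)$.

**Assumption 1.** The function $f$ is $C^2$ with bounded first and second derivatives, and $B$ has rank $p$. The gain is $K=B^TP$, where $P>0$ and $\alpha>0$ satisfy
$$DF(a)^TP+P\,DF(a)-2\lambda_{\min}PBB^TP\le-2\alpha P\quad\text{for all }a.\tag{3}$$

If $\gamma$ is a Lipschitz constant of $f$, then $Df^TP+P\,Df\le P^2+\gamma^2I$. Hence every positive definite solution of the Riccati equation in [1, Theorem 2] satisfies (3) for some $\alpha>0$. Replacing $A$ by $A+\alpha I$ in that equation prescribes $\alpha$.

Fix $M\ge1$ and $\nu\ge0$ such that
$$\|D\Phi_{-t}(a)\|\le Me^{\nu t}\quad\text{for all }a\text{ and }t\ge0.\tag{4}$$
A Lipschitz constant of $F$ is always a valid $\nu$. The next two assumptions are used only in Section 4.

**Assumption 2.** The function $f$ is real analytic, and $\alpha>\nu$.

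**Assumption 3.** $N\ge p+2$, and there is a spanning tree such that, for each of its edges, two topologies in $\mathcal K$ differ only in the weight of that edge.

For example, $\mathcal K$ may consist of a ring and the paths obtained from it by one link failure.

**Definition 1.** A function $c(t)$ is a *consensus function* for $x(0)$ and $\sigma$ if $x_i(t)-c(t)\to0$ for all $i$. The consensus function is *topology independent* if, for each $x(0)$, one function $c(t)$ serves for all admissible $\sigma$.

**Definition 2.** Let $A_0=DF(0)$ and $\mathcal E=\operatorname{span}\{(Df(a)-Df(0))v:a,v\in\mathbb R^d\}$. The *nonlinear subspace* of the agent is
$$\mathcal V=\mathcal E+A_0\mathcal E+\dots+A_0^{d-1}\mathcal E .$$

Every $DF(a)$ preserves $\mathcal V$, and $F(a)-F(0)-A_0a\in\mathcal V$. If $\pi$ is the quotient map modulo $\mathcal V$, there are therefore constant $\Lambda$ and $\ell$ with
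$$\pi F(a)=\Lambda\pi a+\ell.\tag{5}$$
Conversely, the kernel of any linear map satisfying an identity of the form (5) contains $\mathcal E$ and is $A_0$-invariant, so it contains $\mathcal V$. By (5), $\Phi_t$ maps cosets of $\mathcal V$ homeomorphically onto cosets of $\mathcal V$.

## 3. Consensus functions

Since $\sum_i u_i=0$, the average obeys
$$\dot{\bar x}=F(\bar x)+r,\qquad r=\frac1N\sum_iF(\bar x+z_i)-F(\bar x).\tag{6}$$
Here $r\in\mathcal V$, and $|r|\le C|z|^2$ because $\sum_i z_i=0$. The following theorem accounts for the accumulated effect of $r$.

**Theorem 1.** *Let Assumption 1 hold and $2\alpha>\nu$. For every admissible $\sigma$ and every $x(0)$, the limit*
$$\Psi_\sigma(x(0))=\lim_{t\to\infty}\Phi_{-t}(\bar x(t))$$
*exists, and $c(t)=\Phi_t(\Psi_\sigma(x(0)))$ is a consensus function. Moreover:*

*(i) $\Psi_\sigma(x(0))\in\bar x(0)+\mathcal V$ and $|\bar x(t)-c(t)|\le C|z(0)|^2e^{-2\alpha t}$.*

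*(ii) $\Psi_\sigma$ is continuous and open.*

*(iii) For each fixed $z$ with $\sum_i z_i=0$, the map $a\mapsto\Psi_\sigma(\mathbf 1\otimes a+z)$ is onto $\mathbb R^d$.*

*Proof.* Let $z,z'$ have zero sum and put $\Delta z=z-z'$. Integrating (3) along segments gives, for every $a$ and $L\in\mathcal K$,
$$\sum_i\Delta z_i^TP\big(F(a+z_i)-F(a+z_i')\big)-\Delta z^T(L\otimes PBK)\Delta z\le-\alpha|\Delta z|_P^2.\tag{7}$$
Taking $z'=0$ yields $|z(t)|_P\le e^{-\alpha t}|z(0)|_P$.

By (6), $\frac{d}{dt}\Phi_{-t}(\bar x)=D\Phi_{-t}(\bar x)\,r$. This derivative lies in $\mathcal V$ and has norm at most $C|z(0)|^2e^{(\nu-2\alpha)t}$. Hence the limit exists, locally uniformly in $x(0)$, and
$$\Psi_\sigma(x(0))=\bar x(0)+\int_0^\infty D\Phi_{-t}(\bar x(t))\,r(t)\,dt.\tag{8}$$
In particular, $\Psi_\sigma$ is continuous and $|\Psi_\sigma(x(0))-\bar x(0)|\le C|z(0)|^2$. The definition of the limit also gives
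$$\Psi_{\sigma(s+\cdot)}(x(s))=\Phi_s(\Psi_\sigma(x(0))).\tag{9}$$
The preceding estimates do not use the dwell time, so they apply to the shifted signal. This proves (i) and shows that $c$ is a consensus function. The map in (iii) is continuous and at bounded distance from the identity, so it is onto by Brouwer's theorem.

For openness, we first show that the map in (iii) is injective when $|z|\le\varepsilon$, with $\varepsilon\le1$ small and independent of $\sigma$. Let $x,x'$ be two solutions with $z(0)=z'(0)=z$ and the same $c$. By (i),
$$\mu=\sup_{t\ge0}e^{2\alpha t}|\Delta\bar x(t)|<\infty,\qquad \Delta\bar x=\bar x-\bar x'.$$
The mixed difference $F(\bar x+z_i')-F(\bar x'+z_i')-F(\bar x)+F(\bar x')$ has norm at most $C|z'||\Delta\bar x|$. Together with (7), this gives
$$\tfrac{d}{dt}|\Delta z|_P\le-\alpha|\Delta z|_P+C\varepsilon\mu e^{-3\alpha t},$$
and so $|\Delta z|\le C\varepsilon\mu e^{-\alpha t}$. Also
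$$|r-r'|\le C(|z|+|z'|)|\Delta z|+C|z'||\Delta\bar x|.$$
Using (i) once more, we obtain
$$\tfrac{d}{dt}\Delta\bar x=DF(c(t))\Delta\bar x+q(t),\qquad |q(t)|\le C\varepsilon\mu e^{-2\alpha t}.$$
Since $2\alpha>\nu$, we may integrate this equation backwards from infinity using (4). The result is $\mu\le C\varepsilon\mu$, so $\mu=0$ for small $\varepsilon$.

By invariance of domain, $\Psi_\sigma$ is open on $\{|z|<\varepsilon\}$. The network flow is a homeomorphism and carries any bounded set into this region in finite time. Openness everywhere now follows from (9). ∎

We call $\Psi_\sigma(x(0))$ the *consensus phase*.

**Remark 1.** Formula (8) gives
$$|\Psi_\sigma(x(0))-\bar x(0)|\le\frac{M\,\|D^2f\|_\infty\,\|P^{-1}\|}{2(2\alpha-\nu)}\cdot\frac{|z(0)|_P^2}{N}.$$
For the design of [1], $|z(0)|_P^2$ is the guaranteed cost. Thus, when $2\alpha>\nu$, the guaranteed cost per agent also bounds the displacement of the phase.

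The factor 2 in Theorem 1 cannot be increased.

**Proposition 1.** *Whenever $0<2\alpha<\nu$, there are a network satisfying Assumption 1 and (4) and an initial state for which no trajectory of an uncoupled agent is a consensus function.*

*Proof.* Choose $2\alpha<2\alpha_1<\nu_1<\nu$, and put $t_n=n!$ for $n\ge4$. Let $\rho:\mathbb R\to[-\nu,\nu_1]$ be smooth with bounded first and second derivatives. Let it equal $\nu_1$ on each $[t_n,2t_n]$ and $-\nu$ at distance at least 1 from these intervals. Then $\int_0^t\rho\to-\infty$.

Take $B=I_3$, the state $(s,v,y)$, and
$$F(s,v,y)=\big(1,\ 0,\ \rho(s)\tanh y+\epsilon(1-\cos v)\big).$$
The variational equation is triangular, and $\rho\,\mathrm{sech}^2y\ge-\nu$, so (4) holds. Take two agents joined by an edge of weight $1/2$, so that $\lambda_{\min}=1$, and let $P=\operatorname{diag}(k,\alpha_1,k)$. With $W=P^{-1}$,
$$DF\,W+W\,DF^T-2I+2\alpha W=-\operatorname{diag}(2,\,2-2\alpha/\alpha_1,\,2)+O(\epsilon)+O(1/k).$$
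Hence (3) holds for small $\epsilon>0$ and large $k$.

Start the agents at $(0,\pm1,0)$. Their states are $(t,\pm e^{-\alpha_1t},y(t))$, and $w=\sinh y\ge0$ satisfies
$$\dot w\ge\rho(t)w+\tfrac{\epsilon}{3}e^{-2\alpha_1t}.$$
Thus $w(t_n)\ge C^{-1}e^{-2\alpha_1t_n}$ and $w(2t_n)\ge C^{-1}e^{(\nu_1-2\alpha_1)t_n}\to\infty$.

An uncoupled trajectory asymptotic to this motion must have $s=t$ and $v=0$. But then $\sinh y(t)=\sinh y(0)\exp\int_0^t\rho\to0$, a contradiction. ∎

## 4. Topology-independence criteria

Theorem 1 confines the phase to $\bar x(0)+\mathcal V$. This section shows that it obeys no further constraint. Let
$$\mathcal R=\{x\in\mathbb R^{Nd}:Kz_1,\dots,Kz_N\text{ span }\mathbb R^p\}.$$
This set is open and has full measure when $N>p$.

**Theorem 2.** *Let Assumptions 1–3 hold. For every $x(0)\in\mathcal R$, the set*
$$\{\Psi_\sigma(x(0)):\sigma\text{ admissible}\}$$
*is contained in $\bar x(0)+\mathcal V$ and has nonempty interior in it. If $p=1$, this holds for every $x(0)$ whose components are not all equal.*

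Two lemmas are needed. The first concerns a single agent. Let $\mathcal X$ be the real span of the vector fields $\mathrm{ad}_F^kB_j$, where $k\ge0$ and $B_j$ are the columns of $B$. Let $\mathcal L$ be the Lie algebra generated by $\mathcal X$, and let $\mathcal L'=[\mathcal L,\mathcal L]$. Note that $[F,\mathcal L]\subset\mathcal L$. We write $\mathcal X(a)$ and $\mathcal L'(a)$ for the spaces of values at $a$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal X(a)=\mathbb R^d$ and $\mathcal V\subset\mathcal L'(a)$ for every $a$.*

*Proof. Step 1: a uniform observability inequality.* Put $W=P^{-1}$ and $q(t)=D\Phi_t(a)^{-T}q(0)$. Then $\dot q=-DF(\Phi_t(a))^Tq$, and (3) gives
$$\tfrac{d}{dt}|q|_W^2\ge2\alpha|q|_W^2-2\lambda_{\min}|B^Tq|^2.$$
Therefore
$$|q(0)|_W^2\le e^{-2\alpha T}|q(T)|_W^2+2\lambda_{\min}\int_0^T|B^Tq|^2dt.$$
By (4), $|q(T)|\le Me^{\nu T}|q(0)|$. Since $\alpha>\nu$, one large $T$ gives
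$$|q(0)|^2\le C\int_0^T|B^Tq(t)|^2dt\quad\text{for all }a.\tag{10}$$
If $q(0)$ annihilates $\mathcal X(a)$, then $B^Tq\equiv0$ by Fact 1 of the Appendix, so $q(0)=0$. Hence $\mathcal X(a)=\mathbb R^d$.

*Step 2: the quotient by $\mathcal L'$.* Let $Y\in\mathcal X$ and $Z\in\mathcal L$, and let $\chi_t$ be the local flow of $Y$. By Fact 1,
$$D\chi_t(a)^{-1}Z(\chi_t(a))\in Z(a)+\mathcal L'(a).$$
Taking $Z\in\mathcal L'$ and both signs of $t$ shows that $D\chi_t$ maps $\mathcal L'(a)$ onto $\mathcal L'(\chi_t(a))$. Consequently the subspace
$$\mathcal N=\{Z\in\mathcal L:Z(a)\in\mathcal L'(a)\}$$
is the same at $a$ and at $\chi_t(a)$. By Step 1, compositions of such flows cover a neighbourhood of each point. Thus $\mathcal N$ does not depend on $a$.

Define a one-form $\omega$ with values in the finite-dimensional space $\mathcal L/\mathcal N$ by
$$\omega_a(Z(a))=Z+\mathcal N.$$
It is well defined, with kernel $\mathcal L'(a)$. It is analytic, because it is constant on local analytic frames taken from $\mathcal X$. For $Y,Z\in\mathcal L$ we have $d\omega(Y,Z)=-\omega([Y,Z])=0$. Hence $\omega=Dh$ for an analytic map $h$ on $\mathbb R^d$. By construction, $Dh\,Z$ is constant for each $Z\in\mathcal L$. In particular, $Dh\,B$ is constant.

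Let $g=Dh\,F$. For $Z\in\mathcal L$, the function $Dg\,Z=-Dh\,[F,Z]$ is constant. It follows that $Dg$ vanishes on all brackets in $\mathcal L'$, and hence on $\mathcal N$. So $Dg=G\,Dh$ for a constant matrix $G$, that is,
$$Dh(a)F(a)=Gh(a)+g_0.\tag{11}$$

*Step 3: $h$ is affine.* By (11),
$$Dh(a)D\Phi_t(a)^{-1}B=e^{-Gt}Dh\,B,$$
which does not depend on $a$. Applying (10) to the rows of $Dh(a)$ shows that $Dh$ is bounded. Differentiating (11), we find that
$$D^2h(a)[F(a),\cdot]=G\,Dh(a)-Dh(a)DF(a)\tag{12}$$
is bounded uniformly in $a$.

Let $\mathcal W=\{v:D^2h(a)[v,\cdot]=0\text{ for all }a\}$. This subspace contains the range of $B$, and $D^2h$ is invariant under translations in $\mathcal W$. Choose finitely many points $a_k$ such that $\mathcal W=\bigcap_k\ker D^2h(a_k)$. Apply (12) at $a_k+v$, with $v\in\mathcal W$. Since $F$ is Lipschitz, each $D^2h(a_k)[F(v),\cdot]$ is bounded uniformly in $v$. Hence
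$$\operatorname{dist}(F(v),\mathcal W)\le C\quad\text{for all }v\in\mathcal W.\tag{13}$$

Write $a=v+\xi$, with $v\in\mathcal W$ and $\xi$ orthogonal to $\mathcal W$ in the inner product defined by $P$. Then $B^TP\xi=0$. Along an uncoupled trajectory, (3) and (13) give
$$\tfrac12\tfrac{d}{dt}|\xi|_P^2=\xi^TP\big(F(v+\xi)-F(v)\big)+\xi^TPF(v)\le-\alpha|\xi|_P^2+C|\xi|_P.$$
If $\mathcal W\ne\mathbb R^d$, choose $a$ with $|\xi|_P>C/\alpha$. Then $|\Phi_{-t}(a)|$ grows at least like $e^{\alpha t}$. On the other hand, $F(\Phi_{-s}(a))=D\Phi_{-s}(a)F(a)$, so
$$|\Phi_{-t}(a)-a|\le M|F(a)|\int_0^te^{\nu s}ds.$$
This contradicts $\alpha>\nu$. Hence $Dh$ is constant.

Now (11) is an identity of the form (5) for the linear map $Dh$. Therefore $\mathcal V\subset\ker Dh=\mathcal L'(a)$. ∎

The second lemma transfers this information to the network.

**Lemma 2.** *Let Assumptions 1–3 hold, let $x\in\mathcal R$, and put*
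$$\Sigma_t=\{y\in\mathbb R^{Nd}:\bar y\in\Phi_t(\bar x)+\mathcal V\}.$$
*There are $T>0$ and $y\in\Sigma_T$ with the following property. Every point of $\Sigma_T$ near $y$ can be reached at time $T$ from every point of $\Sigma_0$ near $x$, by a signal that keeps each topology, including the last, for longer than $T_d$.*

*Proof.* Write $\mathbf F(y)=(F(y_1),\dots,F(y_N))$ and $\mathbf F_L(y)=\mathbf F(y)-(L\otimes BK)y$. By (5) and (6), the complete analytic fields $\partial_t+\mathbf F_L$, $L\in\mathcal K$, are tangent to the manifold
$$\Sigma=\{(t,y):y\in\Sigma_t\}.$$
We show that their Lie algebra spans its tangent space at $(0,x)$.

Let $\mathcal I$ be the smallest Lie algebra that contains the differences $\mathbf F_L-\mathbf F_{L'}$ and is stable under brackets with every $\mathbf F_L$. It is contained in the Lie algebra just mentioned. Let $\mathcal M$ consist of the fields on $\mathcal R$ that are locally combinations of elements of $\mathcal I$ with smooth coefficients. Then $\mathcal M$ is also a Lie algebra stable under brackets with every $\mathbf F_L$. It has the same values as $\mathcal I$ at each point of $\mathcal R$.

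By Assumption 3 and Lemma 3 of the Appendix, $\mathcal I$ contains the field $(S\otimes BK)y$ for every traceless $S$ with zero row and column sums. At a point of $\mathcal R$, the $N\times p$ matrix with rows $(K(y_i-\bar y))^T$ has $p$ independent columns in $\mathbf 1^\perp$. Since $p<N-1$, such an $S$ can map these columns to arbitrary vectors of $\mathbf 1^\perp$. These fields therefore span
$$\mathcal U=\Big\{(Bu_1,\dots,Bu_N):\sum_iu_i=0\Big\}$$
at every point of $\mathcal R$, and every smooth $\mathcal U$-valued field belongs to $\mathcal M$. In particular $\mathbf F-\mathbf F_L\in\mathcal M$, so $\mathcal M$ is stable under brackets with $\mathbf F$.

For a field $X$ on $\mathbb R^d$, let $X^{(i)}$ be its copy acting on agent $i$ alone. Repeatedly bracketing $B_k^{(i)}-B_k^{(j)}$ with $\mathbf F$ shows that
$$X^{(i)}-X^{(j)}\in\mathcal M\quad\text{for all }X\in\mathcal X.$$
Since $N\ge3$, we can use the identities
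$$[X^{(1)}-X^{(2)},\,Y^{(1)}-Y^{(3)}]=[X,Y]^{(1)},\qquad[X^{(1)}-X^{(2)},\,Z^{(1)}]=[X,Z]^{(1)}.$$
They give $Z^{(1)}\in\mathcal M$ for every $Z\in\mathcal L'$.

Now take $v=(v_1,\dots,v_N)$ with $\sum_iv_i\in\mathcal V$. By Lemma 1, choose $X_i\in\mathcal X$ with $X_i(x_i)=v_i$ for $i\ge2$. Every field in $\mathcal X$ is constant modulo $\mathcal V$, by (5) and induction. Hence
$$v-\sum_{i\ge2}\big(X_i^{(i)}-X_i^{(1)}\big)(x)$$
has only a first component, and this component lies in $\mathcal V\subset\mathcal L'(x_1)$. Thus $\mathcal I(x)$ contains the tangent space of $\Sigma_0$. Together with one field $\partial_t+\mathbf F_L$, this proves the rank claim.

By Fact 2, there are $L_1,\dots,L_k\in\mathcal K$ such that the map
$$(t_1,\dots,t_k)\mapsto\Big(\sum_jt_j,\ \exp(t_k\mathbf F_{L_k})\cdots\exp(t_1\mathbf F_{L_1})x\Big)\in\Sigma$$
is a submersion at some point. The map is analytic on $\mathbb R^k$, so it is a submersion on a dense set. Choose a point of this set with all $t_j>T_d$, and let $(T,y)$ be its image. The implicit function theorem, with the initial and final states as parameters, completes the proof. ∎

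*Proof of Theorem 2.* The containment is Theorem 1(i). Fix $L_0\in\mathcal K$, and let $\Psi_0$ be the phase map of the constant signal $L_0$. Apply Lemma 2 to $x=x(0)$ and use $L_0$ after time $T$. By (9), the attainable phases include
$$\Phi_{-T}\big(\Psi_0(O\cap\Sigma_T)\big)$$
for an open neighbourhood $O$ of $y$. By Theorem 1(i),
$$\Psi_0(O\cap\Sigma_T)=\Psi_0(O)\cap\big(\Phi_T(\bar x)+\mathcal V\big).$$
By Theorem 1(ii), this is a nonempty open subset of the coset. The first assertion follows.

Let $p=1$, and run the network with $L_0$. Suppose that $x(t)\notin\mathcal R$ for all $t>T_d$. Then all inputs vanish after $T_d$, so (4) gives
$$|x_i(T_d)-x_j(T_d)|\le Me^{\nu t}|x_i(T_d+t)-x_j(T_d+t)|\to0.$$
The agents therefore coincide at time $T_d$, and by uniqueness of solutions also at time 0. For any other initial state, the trajectory meets $\mathcal R$ at some time $s>T_d$. Apply the first assertion to $x(s)$ and use (9). ∎

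Different phases can produce asymptotically equal motions. The next theorem takes this into account, so it decides topology independence in the sense of Definition 1.

**Theorem 3.** *Under Assumptions 1–3, the following statements are equivalent.*

*(a) The consensus function is topology independent.*

*(b) For every $x(0)$ and every admissible $\sigma$, $\Phi_t(\bar x(0))$ is a consensus function.*

*(c) $\Phi_t(a)-\Phi_t(b)\to0$ whenever $a-b\in\mathcal V$.*

*Proof.* Theorem 1(i) shows that (c) implies (b), and (b) clearly implies (a).

Assume (a). Write $a\sim b$ if $\Phi_t(a)-\Phi_t(b)\to0$. This is an equivalence relation, and (a) says that $\Psi_\sigma(x)\sim\Psi_{\sigma'}(x)$ for all $x,\sigma,\sigma'$. We show that each class is open within each coset of $\mathcal V$.

Let $a_n\to a$ with $a_n\in a+\mathcal V$. Fix $z\in\mathcal R$ with zero sum. By Theorem 1(iii), there are states $x^n=\mathbf 1\otimes b_n+z$ with $\Psi_0(x^n)=a_n$. By Theorem 1(i), the $b_n$ are bounded and lie in $a+\mathcal V$. Along a subsequence, $x^n$ converges to some $x\in\mathcal R$ with $\Psi_0(x)=a$ and $\bar x\in a+\mathcal V$.

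For large $n$ in this subsequence, Lemma 2 steers $x^n$ and $x$ to the same state at the same time. Continuing both signals with $L_0$ gives admissible $\sigma_n$ and $\sigma$ such that $\Psi_{\sigma_n}(x^n)=\Psi_\sigma(x)$. Hence
$$a_n=\Psi_0(x^n)\sim\Psi_{\sigma_n}(x^n)=\Psi_\sigma(x)\sim\Psi_0(x)=a.$$
So no sequence in $a+\mathcal V$ outside the class of $a$ converges to $a$. The classes are therefore open in the coset. Since the coset is connected, it lies in a single class. ∎

**Corollary 1.** *Under Assumptions 1–3, the consensus function depends on the topology in each of the following cases.*

*(i) $\mathcal V=\mathbb R^d$, and uncoupled agents fail to reach consensus from some initial state.*

*(ii) All uncoupled trajectories eventually remain in one bounded set, and the agent has two equilibria or a nonconstant periodic orbit.*

*Proof.* Case (i) directly violates (c). In case (ii), all solutions of the affine system in (5) eventually remain in one bounded set, so $\Lambda$ is Hurwitz. That system then has only one solution bounded on the whole real line. All equilibria and periodic orbits of the agent consequently lie in one coset of $\mathcal V$. Two equilibria, or two distinct points of a periodic orbit, violate (c). ∎

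**Remark 2.** Statement (b) is the formula of [1, Theorem 1], so (c) gives its exact range of validity under Assumptions 1–3. Condition (c) involves neither the gain nor the graphs. The equivalence of (a) and (b) shows that, when this formula fails, no other function of the initial states can replace it.

One may try instead to change the protocol to
$$u_i=\sum_jw_{ij}\,\kappa(x_i,x_j),\qquad\kappa(a,a)=0,\tag{14}$$
with an arbitrary $C^1$ function $\kappa$. The last theorem shows that a smooth topology-independent phase still forces an affine structure.

**Theorem 4.** *Let $F$ be $C^2$ and globally Lipschitz, let $N\ge4$ be even, and let $0<w_-<w_+$. Suppose that a $C^2$ map $\Psi:\mathbb R^{Nd}\to\mathbb R^d$ has the following property. For every fixed complete undirected graph with weights in $(w_-,w_+)$, all solutions of (1) and (14) exist for $t\ge0$ and satisfy*
$$x_i(t)-\Phi_t(\Psi(x(0)))=o(e^{-\nu t}).$$
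*Then there is a $C^2$ local diffeomorphism $g:\mathbb R^d\to\mathbb R^d$ such that $Dg\,F=Gg+g_0$ with constant $G$ and $g_0$. In particular, the Jacobians of $F$ at all equilibria are similar.*

*Proof.* By (4), $\Phi_{-t}(x_i(t))\to\Psi(x(0))$. Hence $\Psi$ is symmetric, $\Psi(a,\dots,a)=a$, and $\Psi(x(t))=\Phi_t(\Psi(x(0)))$. The derivative of the last identity at $t=0$ is affine in the weights. It therefore holds for all weights, including zero weights.

Choose equal weights $w$, and start half of the agents at $a$ and half at $b$. The two groups move like a two-agent network with weight $Nw/2$. Its solution $(a(t),b(t))$ satisfies
$$\Phi_{-t}(a(t)),\ \Phi_{-t}(b(t))\ \to\ m(a,b):=\Psi(a,\dots,a,b,\dots,b).$$
Now couple only agents 1 and 2, with this weight, for time $t$, and then apply $\Phi_{-t}$ to every agent. The value of $\Psi$ is unchanged. Letting $t\to\infty$ gives
$$\Psi(a,b,x_3,\dots,x_N)=\Psi(m(a,b),m(a,b),x_3,\dots,x_N).\tag{15}$$

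Work near a point $(a_0,\dots,a_0)$, where $\partial_i\Psi=I/N$. By (15) and symmetry, $(\partial_j\Psi)^{-1}\partial_i\Psi$ is a $C^1$ function $T(x_i,x_j)$ of these two states alone. It satisfies $T(x_2,x_3)T(x_1,x_2)=T(x_1,x_3)$. The columns $E_k$ of $E(a)=T(a_0,a)$ therefore satisfy
$$\big(E_k^{(i)}-E_k^{(j)}\big)\Psi=0.$$
The first bracket identity in Lemma 2 gives $[E_k,E_l]^{(1)}\Psi=0$. As $\partial_1\Psi$ is invertible, the fields $E_k$ commute. Thus $E^{-1}=Dg$ for a local $C^2$ chart $g$, and $\Psi$ depends only on $\sum_ig(x_i)$. Evaluating on the diagonal gives
$$g(\Psi(x))=\frac1N\sum_ig(x_i).$$

The uncoupled flow commutes with $\Psi$, so in this chart $F$ commutes with averaging and is affine. Transition maps between such charts also commute with averaging and are affine. Since $\mathbb R^d$ is simply connected, the charts continue to a global local diffeomorphism $g$. The identity $Dg\,F=Gg+g_0$ continues with it. Differentiating this identity at an equilibrium gives $Dg\,DF=G\,Dg$. ∎

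**Remark 3.** Memory removes the obstruction. Under Assumption 1, let
$$\dot y=-k(L_\sigma\otimes I)y,\qquad y(0)=x(0),\qquad u_i=\lambda_{\min}K\big(\Phi_t(y_i)-x_i\big),$$
where $k\lambda_{\min}$ exceeds a Lipschitz constant of $F$. With $c(t)=\Phi_t(\bar x(0))$, we have $\Phi_t(y_i)-c\to0$. By (3),
$$\tfrac{d}{dt}|x_i-c|_P\le-\alpha|x_i-c|_P+C|\Phi_t(y_i)-c|,$$
so $x_i-c\to0$. This protocol must evaluate the flow over the entire elapsed time.

## 5. Examples

**A direct counterexample.** Take $F(a)=\sin a$, $B=1$, $K=1$ and three agents on the complete graph with unit weights. Solutions of the form $(c-\delta,c-\delta,c+2\delta)$ with $0<\delta(0)\le\pi/4$ have $\delta$ decreasing to zero, and
$$3\dot c=(2\cos\delta+\cos2\delta)\sin c-2\sin\delta\,(1-\cos\delta)\cos c .$$
Thus $\dot c<0$ whenever $-\pi/2\le c\le0$. If $c(0)=0$, the network reaches consensus, but not on the zero trajectory predicted by [1, Theorem 1].

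**Gains satisfying the rate condition.** If $B=I$, then $P=kI$ makes $\alpha$ arbitrarily large. The same is possible for single-input agents in triangular form, by the standard scaling of [19]. Suppose $DF=S+J(a)$, where $S$ is a constant weighted upper shift with nonzero weights and $J$ is bounded and lower triangular. Let $B$ be a multiple of the last unit vector. Define $W_0>0$ by
$$(S+I)W_0+W_0(S+I)^T=2\lambda_{\min}BB^T,$$
and put $\Delta=\operatorname{diag}(\theta^{1-d},\dots,\theta^{-1},1)$. Then $S\Delta=\theta\Delta S$, and $\Delta^{-1}J\Delta$ is bounded for $\theta\ge1$. Hence $P^{-1}=\theta^{-1}\Delta W_0\Delta$ satisfies (3) with $\alpha=\theta-O(1)$.

**The agent of [1].** The simulated agent there has $B=(0,21.6,0,0)^T$ and
$$F(a)=\big(a_2,\ -48.6a_1-1.25a_2+48.6a_3,\ a_4,\ 19.5a_1-19.5a_3-0.333\sin a_3\big).$$
It is triangular in the order $(a_3,a_4,a_1,a_2)$, so Assumptions 1 and 2 hold for the gains above with large $\theta$. The space $\mathcal E$ is the fourth coordinate axis. Applying $A_0$ successively adds the third, second and first axes, so $\mathcal V=\mathbb R^4$.

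Let six such agents switch among a ring and its six paths. By Theorem 2, from every initial state outside consensus, the attainable phases contain an open subset of $\mathbb R^4$. The points $(0,0,0,0)$ and $(\pi,0,\pi,0)$ are equilibria, so the consensus function depends on the topology. The Jacobian determinant $48.6\cdot0.333\cos a_3$ has opposite signs at these two points. Hence no protocol (14) has the property in Theorem 4.

**A nonlinear agent for which the formula holds.** Let
$$\dot a_1=a_2-a_1-\tfrac12\sin a_1,\qquad\dot a_2=u.$$
This agent is triangular, and $\mathcal V$ is the first coordinate axis. Uncoupled trajectories with equal $a_2$ approach each other at rate at least $1/2$, so (c) holds. Under Assumptions 1–3, switching moves the phase, but the effect on the motion dies out.

## 6. Conclusions

For analytic Lipschitz agents with $\alpha>\nu$ and a switching set satisfying Assumption 3, the influence of undirected switching on the consensus function is governed by the subspace $\mathcal V$. Modulo $\mathcal V$, the linear averaging formula is exact. Along $\mathcal V$, switching moves the phase in every direction, however long the dwell time. The consensus function is topology independent exactly when the agent itself forgets these displacements.

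The existence of a phase was proved under the weaker condition $2\alpha>\nu$, but Theorems 2 and 3 were not. The range $\nu/2<\alpha\le\nu$, the boundary case $2\alpha=\nu$ of Theorem 1, and a criterion for nonanalytic agents remain open. Theorem 4 concerns smooth formulas with fast convergence, and does not decide independence in the weaker sense of Definition 1 for general protocols.

## 7. Appendix

**Fact 1** (see [20]). Let $Y,Z$ be analytic vector fields, and let $\chi_t$ be the local flow of $Y$. The function $t\mapsto D\chi_t(a)^{-1}Z(\chi_t(a))$ is analytic, and its $k$th derivative at 0 is $\mathrm{ad}_Y^kZ(a)$.

**Fact 2** (Krener [15]; see also [20, Chapter 8]). Suppose that the Lie algebra of a family of smooth vector fields spans the tangent space of a manifold at $q$. Then there are members $Y_1,\dots,Y_k$ of the family such that $(t_1,\dots,t_k)\mapsto\exp(t_kY_k)\cdots\exp(t_1Y_1)q$ is a submersion at some point with positive coordinates.

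**Lemma 3.** *Let $N\ge3$, let $B$ have rank $p$, and let $K=B^TP$ with $P>0$. Let $\eta_k$ be the incidence vectors of the edges of a spanning tree. The matrix Lie algebra generated by the matrices $\eta_k\eta_k^T\otimes BK$ contains $S\otimes BK$ for every traceless $S$ with zero row and column sums.*

*Proof.* Write $H=KB=\sum_jh_j\Pi_j$, with distinct eigenvalues $h_j>0$ and orthogonal projections $\Pi_j$. The map $X\mapsto BXH^{-1}K$ is multiplicative and sends $H$ to $BK$. It therefore suffices to show that the Lie algebra $\mathfrak g$ generated by the matrices $\eta_k\eta_k^T\otimes H$ contains $\mathfrak{sl}(\mathbf 1^\perp)\otimes\Pi_j$ for each $j$.

The algebra $\mathfrak g$ is closed under transposition. Its elements have the form $\sum_jS_j\otimes\Pi_j$, with $S_j$ acting on $\mathbf 1^\perp$. Put $\eta=\eta_1/\sqrt2$. For $v\perp\eta$, the operator $\mathrm{ad}(\eta\eta^T\otimes H)$ has eigenvalue $h_j$ on $\eta v^T\otimes\Pi_j$ and $-h_j$ on $v\eta^T\otimes\Pi_j$. It vanishes on the matrices that are block diagonal with respect to $\mathbb R\eta\oplus\eta^\perp$. Since this operator is diagonalizable and preserves $\mathfrak g$, the algebra contains all eigencomponents of its elements.

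Let
$$V_j=\{v\in\mathbf 1^\perp:v\perp\eta,\ v\eta^T\otimes\Pi_j\in\mathfrak g\},\qquad U_j=\mathbb R\eta+V_j.$$
For any element of $\mathfrak g$, its component with eigenvalue $-h_j$ shows that $S_j\eta\in U_j$. Bracketing its zero component with $v\eta^T\otimes\Pi_j$ shows that $S_jv\in U_j$ for $v\in V_j$. Thus $U_j$ is invariant under every $\eta_k\eta_k^T$.

Adjacent edges have nonorthogonal incidence vectors. Since the tree is connected, $U_j$ contains all the $\eta_k$, and so equals $\mathbf 1^\perp$. Hence $\mathfrak g$ contains $v\eta^T\otimes\Pi_j$ and $\eta v^T\otimes\Pi_j$ for all $v\in\mathbf 1^\perp$ orthogonal to $\eta$. These matrices generate $\mathfrak{sl}(\mathbf 1^\perp)\otimes\Pi_j$. ∎
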